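# Submodularity and Approximation Thresholds for Robust 0-1 Programming under Symmetric Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 0-1 minimization problems with costs $a_i+d_ir_i$, where $a,d\ge 0$ and $r$ ranges over a compact convex set $U$ that is invariant under permutations and sign changes. For fixed $\varepsilon>0$, we construct polynomially many nominal problems, independent of $U$, one of which gives a solution within a factor $(1+\varepsilon)\rho(U)$ of the robust optimum. We call the parameter $\rho(U)$ the mixing gap. If the support function of $U$ is submodular, then $\rho(U)\le e/(e-1)$. The gap equals one exactly when $U$ is defined by separable convex constraints, and it never exceeds $(1+o(1))\ln n/\ln\ln n$. For every family of such sets that is consistent under the splitting of items, no factor below the supremum of the mixing gaps is achievable. Achieving one is NP-hard for a specially constructed, polynomially solvable nominal problem and, under the small-set expansion hypothesis, for minimum $s$-$t$ cut. Unless P = NP, neither $e/(e-1)$ nor the leading constant of the general bound can be improved for all polynomially solvable nominal problems.

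**Keywords:** robust optimization • submodular function • approximation algorithms • hardness of approximation

## 1. Introduction

The costs in a discrete decision problem are often known only approximately. Robust optimization lets them vary in an uncertainty set and asks for a solution with the best worst-case cost (see Ben-Tal et al. 2009). The choice of the set determines whether an algorithm for the deterministic, or nominal, problem remains useful. For the budgeted set of Bertsimas and Sim (2004), a robust 0-1 problem with $n$ variables reduces to $n+1$ nominal problems, whatever its feasible set is (Bertsimas and Sim 2003). This theorem is a main reason for the wide use of that set.

Joung and Park (2021) used a different property of the budgeted set: its worst-case cost is a submodular set function. They obtained a complete linear description of the robust knapsack set with one unrestricted continuous variable. Their description covers the case without side constraints, and their direct optimization algorithm relies on the Bertsimas–Sim theorem. This raises two questions. Does submodularity itself give a reduction to nominal problems under arbitrary side constraints? More generally, how much of the tractability of the nominal problem does a given uncertainty set preserve?

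Reductions are known for several particular sets. Poss (2018) treated a fixed number of knapsack constraints, and Büsing and D'Andreagiovanni (2013) treated a fixed number of deviation bands. Nikolova (2010) gave an approximation scheme for axis-parallel ellipsoids. Chakrabarty and Swamy (2019) studied ordered and symmetric norms in load balancing and clustering. They guessed the sorted optimal cost vector and replaced an ordered norm by a separable function. Every symmetric norm is within a factor $O(\log n)$ of an ordered norm (Chakrabarty and Swamy 2019, Patton et al. 2023), so their method gives an $O(\log n)$-approximation. To our knowledge, this is the best earlier guarantee that holds for all polynomially solvable nominal problems, even when the norm is also submodular. Chen et al. (2025) obtained better factors for specific problems without nominal costs, including $O(\log\log n)$ for paths, and found large integrality gaps for paths, matchings, and cuts.

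In this paper, we answer both questions, in terms of approximation factors, for sets invariant under permutations and sign changes. The nonnegative nominal costs and deviations are arbitrary, so the problem itself need not have any symmetry. We associate a number $\rho(U)\ge1$ with each set $U$ and prove the following.

- For fixed $\varepsilon$, one polynomial-size list of nominal problems gives the factor $(1+\varepsilon)\rho(U)$ for all feasible sets and all $U$ simultaneously (Theorem 1).
- If the support function of $U$ is submodular, then $\rho(U)\le e/(e-1)$ (Theorem 2). This constant is best possible (Proposition 6).
- For every family of sets that is consistent under the splitting of items, any factor below the supremum of $\rho$ is NP-hard to achieve (Theorem 3). The nominal problem in this result is artificial. Under the small-set expansion hypothesis, minimum $s$-$t$ cut has the same threshold (Theorem 4).
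- We have $\rho(U)=1$ if and only if $U$ is defined by separable convex constraints (Proposition 2). When the set is part of the input, the best factor for general polynomially solvable nominal problems is $(1+o(1))\ln n/\ln\ln n$, unless P = NP (Propositions 3 and 7).

Section 2 defines the problem and reviews submodularity. Section 3 gives the reduction and bounds its factor. Section 4 proves the matching hardness results, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Robust 0-1 Problems with Symmetric Uncertainty

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\mathbb B=\{0,1\}$. We call a nonempty compact convex set $U\subseteq\mathbb R^n$, $U\ne\{0\}$, *symmetric* if it is invariant under permutations and sign changes of the coordinates. Its support function $\sigma(v)=\max_{r\in U}r^Tv$ is a norm with the same invariance, called a symmetric norm. It is nondecreasing on $\mathbb R^n_+$. Every symmetric norm arises in this way.

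Item $i$ has rational nominal cost $a_i\ge0$ and deviation $d_i\ge0$. For a nonempty set $X\subseteq\mathbb B^n$, the robust problem is

$$\min_{x\in X}f(x),\qquad f(x)=\max_{r\in U}\sum_{i\in N}(a_i+d_ir_i)x_i=a^Tx+\sigma(d\circ x),\tag{1}$$

where $d\circ x=(d_ix_i)_{i\in N}$. A *nominal problem* is $\min_{x\in X}w^Tx$ with $w\ge0$. The budgeted set is $U=\{r\mid \|r\|_\infty\le1,\ \|r\|_1\le\Gamma\}$.

For $v\ge0$, let $v_{[j]}$ be the $j$th largest entry, and let $\mathrm{Top}_j(v)$ be the sum of the $j$ largest entries. For $\theta\ge0$, let

$$A_\theta(v)=\sum_i(v_i-\theta)^+ .$$

On $\mathbb B^n$, the function $A_\theta(d\circ x)=\sum_i(d_i-\theta)^+x_i$ is linear. We have

$$\mathrm{Top}_j(v)\le j\theta+A_\theta(v),\quad\text{with equality for }\theta=v_{[j]},\tag{2}$$

$$A_\theta(v/\beta)=A_{\beta\theta}(v)/\beta\le A_\theta(v)/\beta\quad\text{for }\beta\ge1.\tag{3}$$

Ky Fan's dominance theorem states that $\sigma(u)\le\sigma(v)$ for every symmetric norm if $u,v\ge0$ and $\mathrm{Top}_j(u)\le\mathrm{Top}_j(v)$ for all $j$ (see Bhatia 1997). By (2), this applies whenever $A_\theta(u)\le A_\theta(v)$ for all $\theta\ge0$.

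### 2.2. Submodularity

**Definition 1.** A function $F$ on $\mathbb R^n_+$ is *submodular* if $F(u)+F(v)\ge F(u\vee v)+F(u\wedge v)$ for all $u,v$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A symmetric set is *submodular* if its support function is submodular on $\mathbb R^n_+$.

Equivalently, the gain from raising one coordinate does not increase when another coordinate is raised. It therefore suffices to check two coordinates at a time (Topkis 1978).

Submodular norms were studied by Patton et al. (2023). Examples include the support function of the budgeted set, the $\ell_p$ norms, the ordered norms (nonnegative combinations of the functions $\mathrm{Top}_j$), and sums of these. If $U$ is submodular, then $f$ in (1) is a submodular set function for all $a$ and $d$. This is the property used by Joung and Park (2021).

## 3. Decomposition into Nominal Problems

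### 3.1. The Mixing Gap and a Universal List of Nominal Problems

A linear objective cannot distinguish a solution from a random solution with the same average. The following parameter measures the resulting loss.

**Definition 2.** A *lottery* is a random pair $(C,V)\in\mathbb R_+\times\mathbb R^n_+$ with finitely many outcomes, each of positive probability. It is *covered* by $(c,v)\in\mathbb R_+\times\mathbb R^n_+$ if $\mathbb E\,C\le c$ and

$$\mathbb E\,A_\theta(V)\le A_\theta(v)\quad\text{for all }\theta\ge0.\tag{4}$$

The *mixing gap* $\rho(U)$ is the least $\rho$ such that every lottery covered by any pair $(c,v)$ has an outcome with

$$C+\sigma(V)\le\rho\,\bigl(c+\sigma(v)\bigr).$$

Clearly $\rho(U)\ge1$, and Proposition 3 shows that it is finite. Related concavity properties of norms under mixtures of distributions appear in the theory of rearrangement-invariant spaces (Montgomery-Smith and Semenov 1998).

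Algorithm 1 combines the guessing technique of Chakrabarty and Swamy (2019) with a grid of weighted sums, as used for approximate convex Pareto sets (Diakonikolas and Yannakakis 2008). Its parameter $\alpha\ge1$ is the approximation factor of the available nominal solver, and $\varepsilon\in(0,1]$.

**Algorithm 1** (Construction of the List $W$)

1. Set $\delta=1/\lceil7/\varepsilon\rceil$. Let $K$ be the least integer with $(1+\delta)^K\ge2n/\delta$.
2. Enumerate $\bar a\in\{0,a_1,\dots,a_n\}$ and $\bar d\in\{0,d_1,\dots,d_n\}$. Set $I=\{i\mid a_i\le\bar a,\ d_i\le\bar d\}$ and $\theta_t=\bar d(1+\delta)^{-t}$ for $t=1,\dots,K$.
3. Enumerate integers $0\le p_0\le K$ and $0\le p_1\le\dots\le p_K\le K$. Set $B_0=\bar a(1+\delta)^{p_0}$ and $B_t=(\delta\bar d/2)(1+\delta)^{p_t}$ for $t\ge1$.
4. Enumerate nonnegative integer multiples $\lambda_0,\dots,\lambda_K$ of $\delta/(K+1)$ with sum at most $1+\delta$.
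5. For each combination, add to $W$ the vector with $w_i=2\alpha$ for $i\notin I$ and
$$w_i=\frac1{1+\delta}\left(\frac{\lambda_0a_i}{B_0}+\sum_{t=1}^K\frac{\lambda_t(d_i-\theta_t)^+}{B_t}\right)\quad\text{for }i\in I.$$

If a denominator is zero, then its numerator vanishes on $I$, and we read the fraction as zero. The algorithm uses neither $X$ nor $U$.

**Theorem 1.** *The list $W$ has $(n/\varepsilon)^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ members and is computed in polynomial time for fixed $\varepsilon$. For every symmetric set $U$ and every $x^*\in\mathbb B^n$, some $w\in W$ satisfies $w^Tx^*\le1$ and*

$$x\in\mathbb B^n,\quad w^Tx\le\alpha\quad\Longrightarrow\quad f(x)\le\alpha(1+\varepsilon)\rho(U)f(x^*).\tag{5}$$

*Hence, for any $X$, if the nominal problems with $w\in W$ are solved within a factor $\alpha$, then one of the solutions is within a factor $\alpha(1+\varepsilon)\rho(U)$ of the optimum of (1).*

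**Proof.** Steps 2, 3, and 4 have at most $(n+1)^2$, $(K+1)4^K$, and $(e(2+1/\delta))^{K+1}$ choices. Since $K=O(\delta^{-1}\log(n/\delta))$, the size bound follows.

Fix $x^*$ and put $v=d\circ x^*$. Choose $\bar a=\max_ia_ix_i^*$ and $\bar d=\max_iv_i$. Write $\ell_0(x)=a^Tx$ and $\ell_t(x)=A_{\theta_t}(d\circ x)$. Then

$$\bar a\le\ell_0(x^*)\le n\bar a,\qquad \delta\bar d/2\le\ell_1(x^*)\le\dots\le\ell_K(x^*)\le n\bar d.$$

Taking each $p_t$ as small as possible subject to $\ell_t(x^*)\le B_t$ gives a choice in Step 3 with

$$\ell_t(x^*)\le B_t\le(1+\delta)\ell_t(x^*),\qquad t=0,\dots,K.$$

Put $\gamma=\alpha(1+\delta)^2$ and $\beta=\gamma(1+\delta)$, so that $\beta\le\alpha(1+\varepsilon)$. Let $Y$ be the set of $x\in\mathbb B^n$ that are supported in $I$ and have $f(x)>\beta\rho(U)f(x^*)$. If $Y$ is empty, the vector with $\lambda=0$ satisfies (5). Assume that $Y$ is nonempty.

We claim that no probability distribution on $Y$ has $\mathbb E\,\ell_t(x)/B_t\le\alpha(1+\delta)$ for all $t$. Suppose one does. Then $\mathbb E\,\ell_t(x)\le\gamma\ell_t(x^*)$ for all $t$. With $V=d\circ x$, we show that

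$$\mathbb E\,A_{\beta\theta}(V)\le\beta A_\theta(v)\quad\text{for all }\theta\ge0.\tag{6}$$

If $\bar d=0$ or $\theta>\theta_1$, the left side is zero. If $\theta_K\le\theta\le\theta_1$, choose $t$ with $\theta\le\theta_t\le(1+\delta)\theta$. Then

$$\mathbb E\,A_{\beta\theta}(V)\le\mathbb E\,A_{\theta_t}(V)\le\gamma A_{\theta_t}(v)\le\gamma A_\theta(v).$$

If $\theta<\theta_K$, we use $n\theta_K\le\delta\bar d/2\le\delta A_{\theta_K}(v)$ to obtain

$$\mathbb E\,A_{\beta\theta}(V)\le\mathbb E\,A_{\theta_K}(V)+n\theta_K\le(\gamma+\delta)A_{\theta_K}(v)\le\beta A_\theta(v).$$

This proves (6). By (3), the lottery $(a^Tx/\beta,V/\beta)$ is covered by $(a^Tx^*,v)$. Some outcome therefore has $f(x)\le\beta\rho(U)f(x^*)$, which contradicts $x\in Y$.

By the claim and the minimax theorem, there is a probability vector $\lambda$ with

$$\sum_{t=0}^K\lambda_t\,\ell_t(x)/B_t>\alpha(1+\delta)\quad\text{for all }x\in Y.$$

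Round each $\lambda_t$ up to a multiple of $\delta/(K+1)$. The inequality is preserved, and the result occurs in Step 4. The corresponding $w$ has $w^Tx^*\le1$. It has $w^Tx>\alpha$ whenever $x\in Y$ or $x$ uses an item outside $I$. This proves (5). For the last assertion, take $x^*$ optimal for (1). □

The norm $\sigma$ is needed only to select the best of the computed solutions.

Theorem 1 also applies to uncertain constraints. Take $\alpha=1$, and collect in $W_b$ the vectors associated with the points $x^*$ satisfying $f(x^*)\le b$. Then, within $\mathbb B^n$,

$$\{x\mid f(x)\le b\}\subseteq\bigcup_{w\in W_b}\{x\mid w^Tx\le1\}\subseteq\{x\mid f(x)\le(1+\varepsilon)\rho(U)b\}.$$

Thus a robust knapsack set is approximated by a union of polynomially many ordinary knapsack sets.

### 3.2. The Mixing Gap of Submodular Sets

Extended polymatroid inequalities use marginal values to bound a submodular function from below. Here we use marginal values to bound it from above. We first extend the norm so that new items can be added to a vector of full support.

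**Proposition 1.** *Let $U$ be symmetric and submodular. For $u\in\mathbb R^{2n}_+$, let $\hat\sigma(u)=\sigma(u_{[1]},\dots,u_{[n]})$. Then $\hat\sigma$ is permutation invariant, nondecreasing, convex, and submodular.*

**Proof.** The function $\hat\sigma$ is the maximum of $\sigma$ over all choices of $n$ coordinates. This gives the first three properties.

For submodularity, fix all coordinates except two, denoted by $y$ and $z$. Let $p\ge q$ be the $(n-1)$th and $n$th largest fixed entries. Let $F(y,z)$ be the value of $\sigma$ on $y$, $z$, and the $n-2$ largest fixed entries. Then

$$\hat\sigma=\begin{cases}F(y,z),&y,z\ge p,\\ F(y,p),&y\ge p\ge z,\\ F(p,z),&z\ge p\ge y,\\ F(p,\max\{y,z,q\}),&y,z\le p.\end{cases}$$

The first expression is submodular by assumption. The next two depend on one variable only. The last is a nondecreasing function of $\max\{y,z\}$, so it is also submodular. The lines $y=p$ and $z=p$ divide any axis-parallel rectangle into rectangles within these four regions. Adding their submodular inequalities gives the inequality for the whole rectangle. □

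The next proof adapts the differential inequality behind the continuous greedy method and the correlation gap (Calinescu et al. 2011, Agrawal et al. 2012).

**Theorem 2.** *If $U$ is symmetric and submodular, then $\rho(U)\le e/(e-1)$.*

**Proof.** Let $(C,V)$ be covered by $(c,v)$. For $S\subseteq N$, let $v_S$ agree with $v$ on $S$ and be zero elsewhere. Define the marginal cost of one new item of size $y\ge0$ by

$$g_S(y)=\hat\sigma(v_S,y,0,\dots,0)-\sigma(v_S).$$

By Proposition 1, $g_S$ is convex and nondecreasing, $g_S(0)=0$, and

$$\sigma(V)\le\hat\sigma(v_S,V)\le\sigma(v_S)+\sum_{i\in N}g_S(V_i).\tag{7}$$

On the finitely many values taken by the entries of $V$ and $v$, the function $g_S$ agrees with a nonnegative combination of functions $(y-\theta)^+$ with $\theta\ge0$. Hence (4) gives $\mathbb E\sum_ig_S(V_i)\le\sum_ig_S(v_i)$. Submodularity and symmetry give

$$g_S(v_i)\le g_{S\setminus\{i\}}(v_i)=\sigma(v_{S\cup\{i\}})-\sigma(v_{S\setminus\{i\}}).$$

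Taking expectations in (7), we obtain, for every $S$,

$$\mathbb E\,\sigma(V)\le\sigma(v_S)+\sum_{i\in N}\bigl(\sigma(v_{S\cup\{i\}})-\sigma(v_{S\setminus\{i\}})\bigr).\tag{8}$$

Now let $S$ contain each item independently with probability $\tau$, and let $\phi(\tau)$ be the expected value of $\sigma(v_S)$. The expected value of the sum in (8) is $\phi'(\tau)$. Thus $\mathbb E\,\sigma(V)\le\phi(\tau)+\phi'(\tau)$. Multiplying by $e^\tau$ and integrating over $[0,1]$ gives

$$(e-1)\,\mathbb E\,\sigma(V)\le e\,\phi(1)-\phi(0)=e\,\sigma(v).$$

Therefore $\mathbb E[C+\sigma(V)]\le\frac e{e-1}(c+\sigma(v))$, and some outcome is no larger than this expectation. □

For example, suppose that $U$ is symmetric and submodular and that $\sigma$ can be evaluated in polynomial time. Theorems 1 and 2 then give polynomial-time $1.59$-approximations for robust shortest path, perfect matching, and minimum $s$-$t$ cut.

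### 3.3. The Mixing Gap of Separable and General Sets

**Definition 3.** A symmetric set is *separable* if it is the solution set of a possibly infinite family of constraints

$$\sum_{i\in N}\varphi(|r_i|)\le\Gamma_\varphi,\tag{9}$$

where each $\varphi:\mathbb R_+\to\mathbb R_+$ is convex and $\varphi(0)=0$.

Boxes, budgeted sets, $\ell_p$ balls, and their intersections are separable.

**Proposition 2.** *A symmetric set $U$ has $\rho(U)=1$ if and only if it is separable.*

**Proof.** We first note that $\rho(U)=1$ is equivalent to

$$\mathbb E\,\sigma(V)\le\sigma(v)\quad\text{whenever (4) holds}.\tag{10}$$

Averaging shows that (10) implies $\rho(U)=1$. For the converse, apply Definition 2 with $C=T-\sigma(V)$ and $c=\mathbb E\,C$, where $T$ is a large constant.

Suppose that $U$ is separable and that (4) holds. For each outcome, choose a nonnegative $Z\in U$ with $Z^TV=\sigma(V)$. Give each pair (outcome, item) the probability of its outcome, so that the total mass is $n$. Let $V^\downarrow$ and $Z^\downarrow$ be the resulting nonincreasing rearrangements on $(0,n]$. Let $v^\downarrow$ equal $v_{[j]}$ on $(j-1,j]$. For $y\in(0,n]$ and $\theta=v^\downarrow(y)$,

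$$\int_0^yV^\downarrow\le y\theta+\mathbb E\,A_\theta(V)\le y\theta+A_\theta(v)=\int_0^yv^\downarrow .$$

The function $Z^\downarrow$ is a nonnegative combination of indicators of intervals $(0,y]$. With the rearrangement inequality, this gives

$$\mathbb E\,\sigma(V)\le\int_0^nZ^\downarrow V^\downarrow\le\int_0^nZ^\downarrow v^\downarrow=\sum_jz_jv_{[j]},\qquad z_j=\int_{j-1}^jZ^\downarrow .$$

For each constraint (9), Jensen's inequality gives $\sum_j\varphi(z_j)\le\mathbb E\sum_i\varphi(Z_i)\le\Gamma_\varphi$. Thus $z\in U$, and (10) follows.

Conversely, assume (10). Fix a nonzero $v\ge0$, and put $D=\max_iv_i$ and $\Theta=\{0\}\cup\{v_i\mid v_i<D\}$. For $V$ with values in $[0,D]^n$, condition (4) needs to be checked only on $\Theta$. Indeed, both sides vanish for $\theta\ge D$. Between consecutive points of $\Theta\cup\{D\}$, the left side is convex and the right side is linear.

Consider maximizing $\mathbb E\,\sigma(V)$ under these finitely many constraints. The problem is linear in the distribution, its value is $\sigma(v)$, and $V=0$ is strictly feasible. Lagrangian duality gives a function $g(y)=\sum_{\theta\in\Theta}\lambda_\theta(y-\theta)^+$, with $\lambda\ge0$, such that

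$$\sigma(u)-\sum_ig(u_i)\le\sigma(v)-\sum_ig(v_i)\quad\text{for all }u\in[0,D]^n.$$

Let $\varphi(z)=\max_{0\le y\le D}(zy-g(y))$, and let $\Gamma_\varphi$ be the right side above. Then (9) is valid for $U$. Moreover, every $r$ satisfying (9) has

$$\sum_i|r_i|v_i\le\Gamma_\varphi+\sum_ig(v_i)=\sigma(v).$$

As $v$ varies, these constraints therefore describe $U$. □

**Proposition 3.** *For every symmetric set $U\subseteq\mathbb R^n$ and every integer $R\ge2$, we have $\rho(U)\le R+\lceil\log_Rn\rceil+1$. In particular, $\rho(U)\le(1+o(1))\ln n/\ln\ln n$.*

**Proof.** Let $(C,V)$ be covered by $(c,v)$. If $v=0$, then $V=0$, and some outcome has $C\le c$. Otherwise, put $p=\lceil\log_Rn\rceil$. For $t=0,\dots,p-1$, let $\theta_t=v_{[R^t]}$ and $T_t=\mathrm{Top}_{R^t}(v)>0$. By (2) and (4),

$$\mathbb E\Bigl[C/c+\sum_tA_{\theta_t}(V)/T_t\Bigr]\le p+1,$$

where the first term is omitted if $c=0$. Hence some outcome has $C\le(p+1)c$ and $A_{\theta_t}(V)\le(p+1)T_t$ for all $t$. For $j\in N$, choose $t$ with $R^t\le j\le R^{t+1}$. For this outcome,

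$$\mathrm{Top}_j(V)\le j\theta_t+A_{\theta_t}(V)\le(R+p+1)T_t\le(R+p+1)\mathrm{Top}_j(v).$$

Ky Fan's theorem gives $\sigma(V)\le(R+p+1)\sigma(v)$. For the asymptotic bound, take $R=\lceil\ln n/(\ln\ln n)^2\rceil$. □

## 4. Hardness Results

### 4.1. Uncertainty Models

A hardness statement requires sets of growing dimension. We consider families that treat all scales consistently: when each item is split into $M$ equal parts, the family contains a set describing the same uncertainty. Let $v^{(M)}$ be the vector obtained by repeating each entry of $v$ exactly $M$ times.

**Definition 4.** An *uncertainty model* $\mathcal M$ is a sequence $\sigma_1,\sigma_2,\dots$ of symmetric norms on finitely supported sequences such that

$$\sigma_{LM}(v^{(M)})=\sigma_L(v)\quad\text{for all }L,M,v.\tag{11}$$

Let $U_{L,n}$ be the set whose support function is $\sigma_L$ restricted to $\mathbb R^n$, and put $\rho(\mathcal M)=\sup_{L,n}\rho(U_{L,n})$. An instance of (1) under $\mathcal M$ specifies $L$ in unary and uses $U_{L,n}$.

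The budgeted model is $\sigma_L=\mathrm{Top}_L/L$, and the ellipsoidal model is $\sigma_L=\|\cdot\|_2/\sqrt L$. The normalizing factors can be absorbed into $d$.

Every symmetric set in $\mathbb R^n$ belongs to some model. To define $\sigma_L$, sort the absolute values, average consecutive groups of $L$ entries, and apply $\sigma$ to the first $n$ averages. The result is a maximum of ordered norms and satisfies (11).

**Example 1.** Let $\sigma_L(v)=\max\{\|v\|_1/L,\|v\|_\infty\}$. This model protects against either a small deviation of all items or a large deviation of one item. We show that $\rho(\mathcal M)=4/3$.

Consider a covered lottery, scaled so that $\sigma_L(v)=1$, whose outcomes all have value at least $T>1$. Put $Y=\|V\|_1/L$. By (4), $\mathbb E\,Y\le1$ and $\|V\|_\infty\le1$. Hence

$$C\ge(T-\max\{Y,1\})^+\ge(T-1)(1-Y/T).$$

It follows that $c\ge(T-1)^2/T$, and so $T/(c+1)\le T^2/(T^2-T+1)\le4/3$.

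For the lower bound, let $v$ consist of $L$ ones. With equal probabilities, let $V$ be a single one with $C=1$, or $2L-1$ ones with $C=0$. Taking $c=1/2$ gives a ratio that tends to $4/3$.

We now turn a lottery into the building block of our reductions. A *gap configuration* consists of positive integers $L$ and $m$, nonnegative rational pairs $(C_k,V^k)$ for $k=1,\dots,m$, and a rational $G>0$ such that

$$C_k+\sigma_L(V^k)\ge G\quad\text{for all }k.$$

Its *mixed value* is

$$H=\frac1m\sum_{k=1}^mC_k+\sigma_{Lm}(\bar V),$$

where $\bar V$ is the concatenation of $V^1,\dots,V^m$.

Given a positive integer $M$, a *bundle of type $k$* is the following set of items. For each entry of $V^k$, it has one item with that deviation and zero nominal cost. It has one further item with zero deviation and nominal cost $C_k/(mM)$.

**Proposition 4.** *Let $\mathcal M$ be an uncertainty model.*

*(a) If $1\le\beta<\rho(\mathcal M)$, there is a gap configuration with $G>\beta H$.*

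*(b) For any gap configuration, evaluate (1) with the norm $\sigma_{LmM}$. A union of at most $M$ bundles of each type has cost at most $H$. A set containing $M'\le mM$ disjoint bundles of one type has cost at least $GM'/(mM)$.*

**Proof.** (a) For some $L$, there is a lottery covered by a pair $(c,v)$ whose outcomes all exceed $\beta(c+\sigma_L(v))$. Replace the probabilities by positive rational ones that are at most $1+\eta$ times as large. Divide all outcomes by $1+\eta$, and round their entries slightly down to nonnegative rationals. By (3), the lottery remains covered. For small $\eta$, the strict inequalities are preserved. After repeating outcomes, we may assume that there are $m$ equally likely ones.

Now $A_\theta(\bar V)=m\,\mathbb E\,A_\theta(V)\le A_\theta(v^{(m)})$ for all $\theta$. Ky Fan's theorem and (11) give $\sigma_{Lm}(\bar V)\le\sigma_L(v)$. Thus $H\le c+\sigma_L(v)$, and a suitable $G$ exists.

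(b) By (11), exactly $M$ bundles of each type cost $H$. The first assertion follows by monotonicity.

For the second, place $M'$ copies of $V^k$ in $mM$ slots, and fill the other slots with zeros. The average of the cyclic shifts of the slots is $M'/(mM)$ times a vector of $mM$ copies of $V^k$. By convexity, symmetry, and (11), the $M'$ copies have norm at least $\sigma_L(V^k)M'/(mM)$. The nominal cost of the bundles is $C_kM'/(mM)$. Adding the two terms proves the assertion. □

### 4.2. Hardness for a Polynomially Solvable Nominal Problem

We construct a nominal problem in which the balanced solutions encode satisfying assignments. A linear objective can favor such a solution only by revealing enough of it to allow decoding. Dobzinski and Vondrák (2012) used list-decodable codes in a similar way to hide solutions of submodular maximization problems.

An instance of the *coded problem* consists of a Boolean formula with $\nu$ variables, a positive integer $m$, a prime $q\ge4\nu^2m$, and a nonempty collection of disjoint blocks. Each block is an explicitly listed copy of $\mathbb F_q\times\mathbb F_q$ and has an owner in $\{1,\dots,m\}$. The items are the elements of the blocks. Put

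$$u=\lceil\nu\sqrt{mq}\,\rceil,\qquad \bar u=mq-(m-1)u.$$

Then $u\le q\le\bar u\le mq\le q^2$. There are two kinds of feasible solutions.

- A *regular solution of type $k$* takes any $\bar u$ items from each block owned by $k$ and any $u$ items from each other block.
- Each satisfying assignment $z\in\mathbb B^\nu$ gives a *witness solution*. In every block, it takes the graph of the polynomial $p_z(y)=\sum_{j=1}^\nu z_jy^{j-1}$ over $\mathbb F_q$.

**Proposition 5.** *Every rational linear objective can be minimized over the coded problem in deterministic polynomial time.*

**Proof.** The best regular solution of each type is found by sorting. For block $b$, let $T_b$ be a set of $\bar u$ cheapest items, and let $\tau_b$ be the largest cost in $T_b$. Subtract $\tau_b$ from the costs in the block. The shifted costs are nonpositive on $T_b$ and nonnegative elsewhere. Let $S_b$ be the sum of the $u$ smallest shifted costs.

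A best regular solution of any type has shifted cost at most $S_b$ in block $b$. Averaged over the $m$ types, it takes $q$ items from that block. Hence some regular solution has original cost at most $\sum_b(q\tau_b+S_b)$. A witness solution with at most $u$ items in every $T_b$ costs at least this much. It therefore suffices to list, for each $b$, the polynomials of degree less than $\nu$ whose graphs contain more than $u$ points of $T_b$.

We use the method of Sudan (1997). Let $D=\lfloor\sqrt{\bar u}\rfloor$. Since $(D+1)^2>\bar u$, linear algebra gives a nonzero polynomial $Q(y,y')$, of degree at most $D$ in each variable, that vanishes on $T_b$. For a polynomial $p$ to be listed, $Q(y,p(y))$ has degree at most $\nu D\le u$ and has more than $u$ roots. It is therefore zero, and $y'-p(y)$ divides $Q$. There are at most $D$ such factors, and they can be found deterministically in time polynomial in $q$ and the degrees (Roth and Ruckenstein 2000). We keep those that encode satisfying assignments and compare their solutions with the best regular solution. □

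**Theorem 3.** *For every uncertainty model $\mathcal M$ and every constant $\beta$ with $1\le\beta<\rho(\mathcal M)$, it is NP-hard to find a $\beta$-approximate solution of the robust coded problem under $\mathcal M$.*

**Proof.** Fix a gap configuration and a rational $\eta\in(0,1)$ with $(1-\eta)G>\beta H$. Given a formula with $\nu$ variables, choose the least prime $q\ge4\nu^2m/\eta^2$. Then $u\le\eta q$ and $\bar u\ge(1-\eta)mq$.

Set $M=q$, and use the norm $\sigma_{Lmq}$. For each item of a bundle of type $k$, create a block owned by $k$. All items of the block receive the nominal cost and deviation of that bundle item.

A witness solution consists of $q$ bundles of each type, so it costs at most $H$. A regular solution of type $k$ contains $\bar u$ disjoint bundles of type $k$, so it costs at least $(1-\eta)G$. If the formula is satisfiable, every $\beta$-approximate solution is therefore a witness solution, from which interpolation recovers a satisfying assignment. □

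Suppose that the norms of $\mathcal M$ can be evaluated in polynomial time and that P $\ne$ NP. By Theorems 1 and 3, $\rho(\mathcal M)$ is exactly the infimum of the constant factors achievable for all polynomially solvable nominal problems. By Proposition 2, all their robust counterparts have polynomial-time approximation schemes if and only if every $U_{L,n}$ is separable.

### 4.3. Hardness for the Minimum Cut Problem

Consider a weighted graph on a node set $J$, with symmetric nonnegative weights $\omega_{ij}$ that sum to one over ordered pairs. Put

$$\mu(S)=\sum_{i\in S,\ j\in J}\omega_{ij},\qquad \partial(S)=\sum_{i\in S,\ j\notin S}\omega_{ij}.$$

The *small-set expansion hypothesis* (Raghavendra and Steurer 2010) states that, for every $\eta>0$, there is $\delta>0$ for which the following cases are NP-hard to distinguish: some set with $\mu(S)=\delta$ has $\partial(S)\le\eta\delta$, or all such sets have $\partial(S)\ge(1-\eta)\delta$.

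We use the main theorem of Raghavendra et al. (2012). Under the hypothesis, for every $m$ and all small $\zeta,\gamma>0$, it is NP-hard to distinguish the following cases.

- The nodes can be partitioned into $m$ sets of measure $1/m$, each with $\partial(S)/\mu(S)\le\zeta+o(\zeta)$.
- Every set has $\partial(S)\ge\Pr[Z_1\le z<Z_2]-\gamma$. Here $Z_1,Z_2$ are standard normal variables with correlation $1-\zeta/2$, and $\Pr[Z_1\le z]=\mu(S)$.

For $\eta\le\mu(S)\le1-\eta$, this probability is at least $c_\eta\sqrt\zeta$, where $c_\eta>0$ depends only on $\eta$. Take $\zeta$ small and then $\gamma$ small. It follows that, for every $m$ and $\eta\in(0,1/3)$, there is a rational $\xi>0$ for which the following cases are NP-hard to distinguish.

- **Yes:** There is a partition $P_1,\dots,P_m$ with $\mu(P_k)=1/m$ and $\sum_k\partial(P_k)\le\eta\xi$.
- **No:** Every set with $\eta\le\mu(S)\le1-\eta$ has $\partial(S)\ge\xi$.

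**Theorem 4.** *Assume the small-set expansion hypothesis. For every uncertainty model $\mathcal M$ and every constant $\beta$ with $1\le\beta<\rho(\mathcal M)$, it is NP-hard to find a $\beta$-approximate robust minimum $s$-$t$ cut in an undirected multigraph under $\mathcal M$.*

**Proof.** Fix a gap configuration with $G>\beta H$. Choose a rational $\eta>0$ such that

$$\beta(H+m\eta G)<(1-3\eta)G.$$

Given a weighted graph as above, put $M=\lceil|J|/\eta\rceil$ and use the norm $\sigma_{LmM}$.

Create nodes $(i,k)$ for $i\in J$ and $k=0,\dots,m$. Merge the nodes $(i,0)$ into $s$ and the nodes $(i,m)$ into $t$. Between $(i,k-1)$ and $(i,k)$, place $\lfloor mM\mu(\{i\})\rfloor$ bundles of type $k$, with every item being a parallel edge. For $1\le k<m$ and each pair $\{i,j\}$, join $(i,k)$ and $(j,k)$ by an edge with nominal cost $G\omega_{ij}/\xi$ and zero deviation.

A cut is described by the sets $S_k=\{i\mid(i,k)\text{ is on the side of }s\}$, where $S_0=J$ and $S_m=\emptyset$. The edges within the layers contribute $(G/\xi)\sum_k\partial(S_k)$ to its cost.

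In the Yes case, take $S_k=P_{k+1}\cup\dots\cup P_m$. The cut contains at most $M$ bundles of each type, and $\partial(S_k)\le\eta\xi$ for every $k$. Its cost is at most $H+m\eta G$. Hence a $\beta$-approximate cut costs less than $(1-3\eta)G$.

Consider any cut of cost less than $(1-3\eta)G$. It has $\partial(S_k)<\xi$ for every $k$. Suppose that no $\mu(S_k)$ lies in $[\eta,1-\eta]$. Then some $k$ has $\mu(S_{k-1})>1-\eta$ and $\mu(S_k)<\eta$. The number of bundles of type $k$ in the cut is at most $mM$ and at least

$$(1-2\eta)mM-|J|\ge(1-3\eta)mM.$$

This contradicts Proposition 4(b).

Thus, in the Yes case, a $\beta$-approximate cut exhibits a set with $\eta\le\mu(S_k)\le1-\eta$ and $\partial(S_k)<\xi$. In the No case, no such set exists. Checking the sets $S_k$ distinguishes the cases. □

### 4.4. Tightness for Submodular and General Sets

**Proposition 6.** *For every $\beta$ with $1\le\beta<e/(e-1)$, there is an uncertainty model with $\rho(\mathcal M)>\beta$ whose norms are submodular and can be evaluated in polynomial time. Hence Theorems 3 and 4 apply to submodular uncertainty with any such factor $\beta$.*

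**Proof.** Fix $m\ge2$, and put $\delta_k=m^{-k}$ and $\kappa_k=m^{2k}$ for $k=1,\dots,m$. For $y\in\mathbb R^m_+$, let $\Psi(y)=1-\prod_k(1-y_k)^+$. Define

$$\sigma_L(v)=\int_0^\infty\Psi(y(z))\,dz,\qquad y_k(z)=\frac{|\{i\mid |v_i|>z\delta_k\}|}{L\kappa_k}.$$

The function $\Psi$ is nondecreasing and 1-Lipschitz in each coordinate. Hence $\sigma_L$ is continuous and nondecreasing on each $\mathbb R^n_+$. It is positively homogeneous, is invariant under permutations and sign changes, is positive away from zero, and satisfies (11). The integrand is a step function with at most $mn$ breakpoints, so evaluation takes polynomial time.

The increment of $\Psi$ along a coordinate direction is nonincreasing in every coordinate of the starting point. The same then holds along any nonnegative vector. Raising $v_i\ge0$ adds to $y(z)$ a nonnegative vector that does not depend on the other entries of $v$. Thus $\sigma_L$ is submodular.

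Homogeneity and submodularity imply convexity (see König 2003), and we include the short argument. Replace $\sigma_L(v)$ by $\mathbb E\,\sigma_L(v_1\chi_1,\dots,v_n\chi_n)$, where the $\chi_i$ are independent and have a smooth density supported near one. The new function is homogeneous, submodular, and smooth for $v>0$. Its Hessian $Q$ has nonpositive off-diagonal entries, and $Qv=0$ by Euler's identity. Therefore

$$h^TQh=-\sum_{i<j}Q_{ij}v_iv_j\left(\frac{h_i}{v_i}-\frac{h_j}{v_j}\right)^2\ge0.$$

Passing to the limit shows that $\sigma_L$ is convex on $\mathbb R^n_+$. Together with monotonicity, this makes it a norm.

Let $V^k$ consist of $\kappa_k$ entries equal to $\delta_k$. Then $\sigma_1(V^k)\ge1$, because $y_k(z)=1$ for $z<1$. Now evaluate $\sigma_m$ at the concatenation $\bar V$. For $z\ge1/m$, entries smaller than $\delta_k$ do not contribute to $y_k(z)$, and so

$$y_k(z)\le\frac1m\mathbf 1[z<1]+\frac1m\sum_{j\ge1}m^{-2j}\,\mathbf 1[z<m^j].$$

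For $z<1/m$, we bound the integrand by one. The Lipschitz property gives

$$\sigma_m(\bar V)\le1-\left(1-\frac1m\right)^m+\frac1m+\sum_{j\ge1}m^{-j}.$$

The right side tends to $1-1/e$ as $m\to\infty$. The uniform lottery on the pairs $(0,(V^k)^{(m)})$, padded with zeros, is covered by $(0,\bar V)$. Every outcome has value at least one under $\sigma_m$. Hence $\rho(\mathcal M)>\beta$ for large $m$. □

**Proposition 7.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the robust coded problem within $(1-\varepsilon)\ln n/\ln\ln n$ when the symmetric set is part of the input. This holds even when $\sigma$ is an explicitly given maximum of multiples of the functions $\mathrm{Top}_j$.*

**Proof.** Fix integers $R\ge2$ and $\gamma\ge1$ and a rational $\eta\in(0,1)$. Given a formula with a sufficiently large number $\nu$ of variables, put $m=\lfloor\gamma\ln\nu/\ln\ln\nu\rfloor$. Let $\delta_k=(Rm)^{-k}$ and $\kappa_k=(R^2m)^k$, so that $\kappa_k\delta_k=R^k$. Consider the model

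$$\sigma_L(v)=\max_{1\le k\le m}\frac{\mathrm{Top}_{L\kappa_k}(|v|)}{LR^k}.$$

Let $C_k=0$, and let $V^k$ consist of $\kappa_k$ entries equal to $\delta_k$. This is a gap configuration with $L=1$ and $G=1$. For every $k$,

$$\mathrm{Top}_{m\kappa_k}(\bar V)\le\sum_{j\le k}R^j+m\kappa_k\delta_{k+1}\le(1+3/R)R^k.$$

Hence $H\le(1+3/R)/m$.

Apply the construction in the proof of Theorem 3. It has $m+\sum_k\kappa_k=\nu^{\gamma+o(1)}$ blocks, each with $q^2=\nu^{4+o(1)}$ items. Thus $n=\nu^{\gamma+4+o(1)}$, and the reduction takes polynomial time. The ratio between the cost of a regular solution and that of a witness solution is at least

$$\frac{(1-\eta)m}{1+3/R}=\left(\frac{1-\eta}{1+3/R}\cdot\frac{\gamma}{\gamma+4}+o(1)\right)\frac{\ln n}{\ln\ln n}.$$

Taking $R$ and $\gamma$ large and $\eta$ small proves the claim. □

## 5. Conclusion

We have shown that the mixing gap determines the approximability of robust 0-1 minimization with nonnegative data under symmetric uncertainty. One list of nominal problems attains this factor up to $1+\varepsilon$. For every uncertainty model, a smaller factor is NP-hard for the coded problem and, under the small-set expansion hypothesis, for minimum cut. Within this class of sets, submodularity limits the loss to $e/(e-1)$ under arbitrary side constraints, and separability characterizes the sets with gap one.

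The degree of the polynomial in Theorem 1 grows as $\varepsilon$ decreases, and we have not tested the method computationally. The hardness results also leave room for better factors on particular nominal problems. Finding shorter adaptive lists and determining the thresholds for shortest paths and matchings are natural next steps.
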